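# Strategic Generation Capacity Choice with Asymmetric Firms: Lower and Upper Bounds for Approximate Nash Equilibria under Logconcave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the closed loop capacity game of Gürkan, Özdemir and Smeers. At a single node, $K$ firms with one technology each and linear costs invest before a competitive spot market clears. Demand is either inelastic with a price cap or linear with a random intercept. For identical firms, a logconcave demand density guarantees a pure equilibrium. We determine how much of this guarantee survives cost asymmetry. Call a capacity profile a $\rho$-equilibrium if no firm can multiply its profit by more than $\rho$. If the demand distribution is continuous with a nondecreasing hazard rate, a $\rho$-equilibrium exists with $\rho=(1+o(1))K/\ln K$. This order is optimal: in both demand models and for all large $K$, there is a market with uniformly distributed demand and no $K/(234\ln K)$-equilibrium. With a fixed number $T\ge2$ of marginal cost levels, the best factor under the same hypothesis is $K^{1-1/T}$, up to a factor $O(\log K)$. For uniform inelastic demand, its exact order is $K^{(T-1)/(T+1)}$.

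**Keywords:** electricity markets, generation investment, merit order, logconcavity, approximate equilibrium.

**JEL codes:** C62, C72, D43, L94

## 1 Introduction

In this paper, we determine how far from equilibrium an electricity market can be forced to stay when generators with different costs choose capacities ahead of a competitive spot market. Closed loop investment models may have no pure equilibrium. A modeler might then hope for a profile at which every firm is nearly satisfied, especially when firms are numerous and demand is well behaved. We show that this can fail by a factor almost linear in the number of firms. We also prove an existence theorem of the same order.

The study of capacity choice followed by a spot market goes back to Kreps and Scheinkman (1983) and, under demand uncertainty, to Gabszewicz and Poddar (1997). Murphy and Smeers (2005) find that two asymmetric generators facing a Cournot spot market may have no closed loop equilibrium. Wogrin et al. (2013) compare open and closed loop outcomes for different kinds of spot market conduct. Grimm and Zoettl (2008) prove existence for symmetric firms that anticipate competitive dispatch. For symmetric Cournot firms with a random demand intercept, Lagerlöf (2006) derives uniqueness from conditions on the hazard rate. Leonardos and Melolidakis (2020) derive it from monotonicity of the mean residual demand, a function that we also use.

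The closest work is Gürkan, Özdemir and Smeers (2013), henceforth GOS, whose single-node model we adopt. For symmetric firms, they obtain a unique equilibrium under a logconcave density, with either inelastic or elastic demand. For asymmetric firms and inelastic demand, they show that the base-load firm's profit need not be quasiconcave. For asymmetric firms and elastic demand, they conjecture that logconcavity still guarantees a unique equilibrium. Their evidence is numerical and covers two firms and several distributions, including the uniform and the beta.

These papers concern exact equilibria, and we know of no earlier bound on the approximation factor in the GOS game. Such bounds are familiar for congestion games. Christodoulou et al. (2020) show that weighted congestion games with $n$ players and nondecreasing costs have $n$-approximate pure equilibria, and that a factor $\Omega(n/\log n)$ can be necessary. Their constructions use geometrically scaled costs and set one large player against many small ones. Both devices appear below, although our players' interaction is dictated by the merit order and cannot be designed resource by resource. In the positive direction, Liu, Oudjane and Wan (2020) obtain equilibria with vanishing additive error in large nonconvex aggregative games in which each player has little weight. In the GOS game, each firm chooses its own size.

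Our results concern pure strategies in a single-node market with linear costs and one technology per firm. There are three contributions.

- **A lower bound.** For all large $K$, there is a market with $K$ firms and uniform demand in which every profile leaves some firm either making a loss or able to multiply its profit by more than $K/(234\ln K)$. This holds in both demand models, under the standing assumptions of GOS. Hence their conjecture fails even if equilibrium is weakened to approximate equilibrium with any constant factor.

- **A matching upper bound.** If the demand distribution is continuous with a nondecreasing hazard rate, then for all costs there is a profile with factor $(1+o(1))K/\ln K$.

- **The role of technological diversity.** Under the same hypothesis, with a fixed number $T\ge2$ of marginal cost levels, the best factor is $K^{1-1/T}$ up to a factor $O(\log K)$. For uniform inelastic demand it is of exact order $K^{(T-1)/(T+1)}$. With one base-load and one peak technology, this order is $K^{1/3}$.

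The lower bounds are worst-case statements. They use many firms and small capacity costs, and we have not optimized the constants.

Section 2 describes the game. Section 3 constructs markets without approximate equilibria. Section 4 proves the existence theorem and combines the bounds, and Section 5 concludes. The proofs are in the Appendix and do not rely on any theorem of GOS.

## 2 Set up

### 2.1 Notation

Firms choose capacities simultaneously. Demand is then realized, and plants are dispatched in order of marginal cost. We write $z_+=\max\{z,0\}$.

**Indices**

- $k=1,\dots,K$: firms
- $i=1,\dots,T$: technologies, meaning the distinct marginal cost levels $a_1<\dots<a_T$

**Parameters**

- $c_k\ge0$: marginal generation cost of firm $k$
- $\kappa_k>0$: unit capacity cost of firm $k$
- $n_i$: number of firms with marginal cost $a_i$
- $D$: random demand level, with survival function $G(u)=P(D>u)$
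- $\eta\ge0$: price response, so that demand at price $t$ is $(D-\eta t)_+$
- $V\in(a_T,\infty]$: price cap, which is finite if $\eta=0$

**Variables**

- $x_k\ge0$: capacity of firm $k$
- $S(t)=\sum_{j:\,c_j\le t}x_j$: capacity available at price $t$, with $S_i=S(a_i)$
- $u(t)=S(t)+\eta t$: largest demand level that can be served at price $t$, with $u_k=u(c_k)$

The *inelastic model* of GOS has $\eta=0$, and $V$ is the value of lost load. Their *elastic model*, with inverse demand $\alpha-\gamma d$, has $D=\alpha/\gamma$, $\eta=1/\gamma$ and $V=\infty$. Our formulation also allows elastic demand with a price cap.

**Assumption 2.1.** $G$ is continuous and logconcave on $\mathbb R$.

This is the nondecreasing hazard rate condition. It holds whenever $D$ has a logconcave density (see Bagnoli and Bergstrom (2005)).

### 2.2 Characterization of the Competitive Spot Market

The spot price $\pi$ is the least $t\ge0$ with $D\le u(t)$, or $V$ if there is no such $t<V$. Firm $k$ earns the scarcity rent $(\pi-c_k)_+$ on each unit of capacity.

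Let $R_k(x;y)$ be the expected scarcity rent of firm $k$ after it alone changes its capacity from $x_k$ to $x_k+y\ge0$. Write $R_k(x)=R_k(x;0)$. Its expected profit is

$$\Pi_k(x)=x_k\big(R_k(x)-\kappa_k\big).$$

The next formula puts equations (6) and (18) of GOS in a common form.

**Proposition 2.2.** *Under Assumption 2.1,*

$$R_k(x;y)=\int_{c_k}^{V}G\big(u(t)+y\big)\,dt. \tag{1}$$

*This quantity is finite, continuous in $(x,y)$ and nonincreasing in $y$.*

*Proof.* See Appendix.

### 2.3 Approximate Equilibria

**Definition 2.3.** Let $\rho\ge1$. A profile $x$ is a *$\rho$-equilibrium* if

$$\Pi_k(x_k',x_{-k})\le\rho\,\Pi_k(x)\qquad\text{for all }k\text{ and all }x_k'\ge0.$$

A $1$-equilibrium is a pure Nash equilibrium. The deviation $x_k'=0$ shows that no firm makes a loss in a $\rho$-equilibrium. Hence a $\rho$-equilibrium is also a $\rho'$-equilibrium for every $\rho'\ge\rho$.

Consider all markets that satisfy Assumption 2.1 and have $K$ firms and at most $T$ technologies. Let $\rho^*(K,T)$ be the infimum of those $\rho\ge1$ for which each of these markets has a $\rho$-equilibrium. Put $\rho^*(K)=\rho^*(K,K)$.

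## 3 Two-stage Capacity Choice Games without Approximate Equilibria

### 3.1 A Geometric Merit Order

Fix real numbers $p\ge1$ and $b>1$, integers $T\ge2$ and $n\ge1$, and $\eta\in\{0,1\}$. A *ladder market* with these parameters has the following data.

- Demand has the logconcave beta density $p(1-u)^{p-1}$ on $[0,1]$. Thus $G(u)=(1-u)_+^p$ for $u\ge0$.
- The price cap is $V=1$.
- The marginal cost levels are $a_1=0$ and $a_i=b^{\,i-T-1}$ for $2\le i\le T$.
- Firm 1 alone has technology 1. Every other technology has at least $n$ firms.

For $\eta=0$ this is the inelastic model. For $\eta=1$ the price never exceeds $1$ even without a cap, so this is the elastic model with $\gamma=1$.

**Theorem 3.1.** *Let $\rho\ge1$ and $q=6(p+2)\rho$. Suppose that*

$$\Big(1+\frac nq\Big)^{p}\ge2b\qquad\text{and}\qquad b^{\,T-1}\ge(2q)^{p+1+\eta}. \tag{2}$$

*If every capacity cost lies in $(0,\bar\kappa]$, where $\bar\kappa=(2b)^{1-T}/(30q)$, then the ladder market has no $\rho$-equilibrium.*

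*Proof.* See Appendix.

To see the mechanism, divide the price axis into bands between consecutive marginal costs. By (1), a firm collects rent from every band above its own cost.

Suppose that an upper band supplies a large part of the rent. The firms at its lower edge must then each build a minimum amount to be even approximately satisfied. Their combined capacity makes the price much more likely to cover the band just below, so that band supplies still more rent. Repeating this step pushes at least half of firm 1's rent into the lowest band, which is very narrow.

Firm 1 is then left with no acceptable size. If it is small, it gains more than a factor $\rho$ by expanding, because it has the lowest band to itself. If it is large, it gains more than a factor $\rho$ by halving its capacity, which restores the rent in the wide upper bands.

### 3.2 Uniform Demand

GOS require strictly ordered costs and one technology that is profitable in an empty market (their Assumptions 3.3 and 4.2). The construction can meet these requirements.

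**Theorem 3.2 (Nonexistence).** *Let $\rho\ge1$ and*

$$K\ge1+\lceil54\rho\rceil\,\big\lceil3\log_2(36\rho)\big\rceil. \tag{3}$$

*In each of the inelastic and elastic models, there is a market with $K$ firms and $D$ uniform on $[0,1]$ that has no $\rho$-equilibrium. Its costs can be chosen so that:*

*(i) $c_1<\dots<c_K$ and $\kappa_1>\dots>\kappa_K>0$;*

*(ii) $c_1+\kappa_1$ is less than the expected price at zero capacity;*

*(iii) each firm is the unique minimizer of $\kappa_k+hc_k$ for some utilization rate $h\in(0,1)$.*

*Proof.* See Appendix.

*Remark 3.3.* With $\rho=1$ and $K\ge865$, Theorem 3.2 contradicts the conjecture in Section 5 of GOS. It also bears on their Theorem 4.12. That theorem asserts a unique equilibrium in the asymmetric elastic model when the density $f$ of the intercept satisfies $f(s+C)+sf'(s+C)>0$ for $s,C\ge0$.

Their Remark 3.9 imposes the analogous condition only on the support. On that reading, the uniform density satisfies the hypothesis, and the conclusion fails. If the condition is instead imposed for every $s\ge0$, then $sf(s+C)$ is strictly increasing on $[0,\infty)$, which no integrable $f$ allows.

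*Remark 3.4.* The examples need only polynomially small parameters. The narrowest band of the ladder has width of order $\rho^{-3}$, and $\bar\kappa$ is of order $\rho^{-7}$. The theorem concerns relative gains, and it does not exclude equilibria with a fixed additive error.

## 4 Two-stage Capacity Choice Games with a Monotone Hazard Rate

Assumption 2.1 holds throughout this section, and the costs are arbitrary.

### 4.1 Mean Residual Demand

Define

$$\mu(u)=E[D-u\mid D>u]=\int_0^\infty\frac{G(u+y)}{G(u)}\,dy$$

when $G(u)>0$, and $\mu(u)=0$ otherwise. We use the following standard consequences of logconcavity.

**Lemma 4.1.** *The function $\mu$ is finite, and the following hold.*

*(i) If $u\le v$, then $0\le\mu(u)-\mu(v)\le v-u$.*

*(ii) If $y\ge0$, then $yG(u+y)\le\mu(u)G(u)$.*

*(iii) Let $G(u)>0$, $d>0$ and $\sigma=G(u-d)/G(u)$. Then $\sigma\le e^{d/\mu(u)}$ and*

$$G(u-d)-G(u)\le\sigma\big(G(u)-G(u+d)\big).$$

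*Proof.* See Appendix.

### 4.2 Cautious Investment

Best responses can jump in this game, so we replace them by a condition that is continuous in the profile. For $r\ge1$, let

$$g_k(x)=\min\big\{R_k(x;rx_k)-\kappa_k,\ \ \mu(u_k)-rx_k\big\}.$$

Call $x$ *$r$-cautious* if $g_k(x)\le0$ for every $k$, with equality whenever $x_k>0$.

A cautious firm stops investing at the first of two limits. One is reached when adding $r$ times its capacity would eliminate its margin. The other is reached when its capacity equals a fraction $1/r$ of the mean residual demand at its own marginal cost.

**Lemma 4.2.** *For every $r\ge1$, an $r$-cautious profile exists.*

*Proof.* See Appendix.

**Lemma 4.3.** *At an $r$-cautious profile $x$, no firm makes a loss, and $\Pi_k(x_k',x_{-k})\le(1+r)\Pi_k(x)$ whenever $x_k'\ge x_k$.*

*Proof.* See Appendix.

It remains to control the gain from withholding capacity. The relevant quantity is

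$$\Lambda(r)=\prod_{i=2}^{T}\Big(1+\frac{n_i}{r}\Big).$$

It bounds how much the capacities of cautious firms can shrink the mean residual demand along the merit order.

**Theorem 4.4 (Existence).** *Suppose that Assumption 2.1 holds, $r\ge9$ and $r\ge1+2\Lambda(r)$. Then every $r$-cautious profile is a $(1+r)$-equilibrium. In particular, a $(1+r)$-equilibrium exists.*

*Proof.* See Appendix.

### 4.3 Characterization of the Best Approximation Factor

**Theorem 4.5.**

*(i) For every $\varepsilon>0$ and all sufficiently large $K$,*

$$\frac{K}{234\ln K}\ \le\ \rho^*(K)\ \le\ (1+\varepsilon)\frac{K}{\ln K}.$$

*(ii) For all $K\ge T\ge2$,*

$$\frac{K^{1-1/T}}{48\,T\,(2+\ln K)}\ \le\ \rho^*(K,T)\ \le\ 10\,K^{1-1/T}.$$

*Both lower bounds hold in the inelastic and elastic models separately. The first uses the uniform density and the second a logconcave beta density.*

*Proof.* See Appendix.

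Part (i) shows that no stronger condition on the distribution can improve the order $K/\ln K$, as long as it admits the uniform distribution on $[0,1]$.

For a fixed number of technologies, the distribution does matter. The next result treats the demand specification of the asymmetric example in Section 3.4.2 of GOS.

**Proposition 4.6.** *Consider the inelastic model with uniform demand, $K$ firms and at most $T$ technologies, where $K\ge T\ge2$.*

*(i) Every such market has a $4K^{(T-1)/(T+1)}$-equilibrium.*

*(ii) If $\rho=\frac1{36}\big\lfloor\frac{K-1}{T-1}\big\rfloor^{(T-1)/(T+1)}$ is at least $1$, then some such market has no $\rho$-equilibrium.*

*Proof.* See Appendix.

Finally, under inelastic demand, a large factor requires some capacity cost to be small relative to the value of lost load.

**Proposition 4.7.** *In the inelastic model under Assumption 2.1, a $(1+r)$-equilibrium exists for $r=\max\{1,\max_k(V-c_k)/\kappa_k\}$.*

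*Proof.* See Appendix.

## 5 Conclusions

In the single-node capacity game, a logconcave demand density gives an exact equilibrium when firms are identical. When their costs differ, it guarantees an approximation factor of order $K/\ln K$ and nothing better, whether or not demand responds to price. The loss comes from the merit order: the exponent of $K$ is $1-1/T$ for $T$ technologies, and logarithmically many technologies already produce the worst order.

We leave open the leading constant of $\rho^*(K)$, the logarithmic gap in Theorem 4.5(ii), and the exact factors for small numbers of firms.

## Appendix: Proofs of Propositions, Lemmas, and Theorems

**Proof of Proposition 2.2.** The function $u$ is nondecreasing and right-continuous. Hence, for $0\le t<V$, we have $\pi>t$ exactly when $D>u(t)$. It follows that

$$E(\pi-c_k)_+=\int_{c_k}^VP(\pi>t)\,dt=\int_{c_k}^VG(u(t))\,dt.$$

Changing $x_k$ by $y$ changes $u(t)$ by $y$ for every $t\ge c_k$. This gives (1) and the monotonicity in $y$.

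The integrand in (1) is at most $G(\eta t)$. This bound is integrable on $[0,V)$, because a logconcave survival function decays at least exponentially and $V<\infty$ when $\eta=0$. Finiteness follows, and dominated convergence gives continuity. ∎

**Proof of Theorem 3.1.** Put $a_{T+1}=1$, $\Delta_i=a_{i+1}-a_i$ and $\delta=b^{1-T}$. Then

$$\Delta_1=\delta\le(2q)^{-(p+1+\eta)},\qquad\Delta_i\le b\,\Delta_{i-1}\quad(2\le i\le T),\qquad\bar\kappa=\frac{2^{1-T}\delta}{30q}.$$

We use the inequalities $\big(s/(s+1)\big)^s\ge1/e$ for $s>0$, and $1/e-1/30>1/3$.

Suppose that $x$ is a $\rho$-equilibrium. Define the rent of band $i$ by

$$I_i=\int_{a_i}^{a_{i+1}}(1-S_i-\eta t)_+^p\,dt.$$

By (1), a firm with technology $j$ has expected rent $\sum_{i\ge j}I_i$.

*Step 1: total capacity satisfies $S_T<1$.* Otherwise, take a firm whose marginal cost is highest among those with positive capacity. Its rent is zero, so it makes a loss.

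*Step 2: a lower bound on the revenue of firm 1.* Let firm 1 switch to capacity $1/(p+2)$. We have $\delta\le(2q)^{-2}\le1/((p+1)(p+2))$. Hence, for $t<\delta$, the new value of $u(t)$ is at most

$$\frac1{p+2}+\delta\le\frac1{p+1}.$$

The first band therefore yields a rent of at least $\delta/e$. Since $\kappa_1\le\delta/30$, the deviation earns at least $\delta/(3(p+2))$. Consequently,

$$x_1R_1(x)\ \ge\ \Pi_1(x)\ \ge\ \frac{\delta}{3(p+2)\rho}\ =\ \frac{2\delta}{q}. \tag{4}$$

*Step 3: firm 1 has rent $R_1(x)\le2\delta$.* Let $j$ be the smallest index that maximizes $2^iI_i$. Then $I_i\le2^{j-i}I_j$ for all $i$, and so

$$\sum_{i\ge j}I_i\le2I_j,\qquad R_1(x)=\sum_{i\ge1}I_i\le2^TI_j. \tag{5}$$

By (4) and Step 1, $R_1(x)\ge2\delta/q$. Thus $I_j\ge2^{1-T}\delta/q=30\bar\kappa>0$. In particular, $z=1-S_j-\eta a_j$ is positive, and

$$I_j=\int_0^{\Delta_j}(z-\eta s)_+^p\,ds\le\Delta_jz^p.$$

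Suppose that $j\ge2$. Let a firm $k$ with technology $j$ switch to capacity $\theta z$, where $\theta=1/(p+2)$. This raises $S_j$ by at most $\theta z$. The firm's new rent is therefore at least

$$\int_0^{\Delta_j}\big((1-\theta)z-\eta s\big)_+^p\,ds=(1-\theta)^{p+1}\int_0^{\Delta_j/(1-\theta)}(z-\eta s)_+^p\,ds\ \ge\ \frac{I_j}{e}.$$

Since $\kappa_k\le I_j/30$, the deviation earns at least $\theta zI_j/3$. By (5), the current profit is at most $2x_kI_j$. The equilibrium condition gives

$$x_k\ge\frac{\theta z}{6\rho}=\frac zq.$$

At least $n$ firms have technology $j$, so $S_j-S_{j-1}\ge nz/q$. For $t\le a_j$, it follows that $1-S_{j-1}-\eta t\ge(1+n/q)z$. By the first condition in (2),

$$I_{j-1}\ \ge\ \Delta_{j-1}\Big(1+\frac nq\Big)^pz^p\ \ge\ 2b\,\Delta_{j-1}z^p\ \ge\ 2\Delta_jz^p\ \ge\ 2I_j.$$

Thus $j-1$ also maximizes $2^iI_i$, contrary to the choice of $j$. Hence $j=1$, and (5) gives $R_1(x)\le2I_1\le2\delta$.

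*Step 4: firm 1 gains by withholding.* By (4) and Step 3, $x_1\ge1/q$ and $\Pi_1(x)\le2\delta x_1$. Let firm 1 halve its capacity. By Step 1, total capacity falls below $1-1/(2q)$. The new rent of firm 1 is at least

$$\int_0^1\Big(\frac1{2q}-\eta t\Big)_+^p\,dt\ \ge\ \frac{(2q)^{-(p+\eta)}}{p+1}\ \ge\ \frac{2q\,\delta}{p+1}\ >\ 12\rho\delta.$$

Since $\kappa_1\le\delta$, its new profit is at least

$$\frac{x_1}{2}\cdot11\rho\delta\ >\ 2\rho\delta x_1\ \ge\ \rho\,\Pi_1(x).$$

This contradicts the equilibrium condition. ∎

**Proof of Theorem 3.2.** Take $\eta=0$ or $\eta=1$, and set

$$p=1,\qquad b=2,\qquad n=\lceil54\rho\rceil,\qquad T=1+\lceil3\log_2(36\rho)\rceil.$$

Then $q=18\rho$, $1+n/q\ge4$ and $2^{T-1}\ge(2q)^3$, so (2) holds. By (3), there is a ladder market with these parameters and exactly $K$ firms. Number the firms in merit order and put $\kappa_k=\bar\kappa(1-c_k)^2$. By Theorem 3.1, this market has no $\rho$-equilibrium.

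For large integers $\nu$, perturb the costs to

$$c_k^\nu=c_k+k/\nu,\qquad\kappa_k^\nu=\bar\kappa(1-c_k^\nu)^2.$$

Property (i) holds because $c_k^\nu<1$. Property (ii) holds because $c_1^\nu+\kappa_1^\nu\le1/\nu+\bar\kappa<1/2$, while the expected price at zero capacity is $1$ for $\eta=0$ and $1/2$ for $\eta=1$. For (iii), take $h=2\bar\kappa(1-c_k^\nu)\in(0,1)$. The strictly convex function $c\mapsto\bar\kappa(1-c)^2+hc$ is then minimized at $c_k^\nu$.

Suppose that infinitely many perturbed markets have a $\rho$-equilibrium $x^\nu$. The argument of Step 1 above gives $x^\nu\in[0,1]^K$, so a subsequence converges.

Profits are jointly continuous in capacities and costs. Indeed, the rent is the integral over $[0,1]$ of $\mathbf 1\{t\ge c_k\}G(u(t))$. Along any convergent sequence of capacities and costs, this bounded integrand converges at every $t$ other than the limiting marginal costs.

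The limit of the subsequence is therefore a $\rho$-equilibrium of the ladder market, which is impossible. Hence every sufficiently large $\nu$ gives the required market. ∎

**Proof of Lemma 4.1.** Finiteness follows from the exponential decay of $G$. By logconcavity, for each $y\ge0$,

$$u\mapsto\frac{G(u+y)}{G(u)}\quad\text{is nonincreasing on }\{G>0\}. \tag{6}$$

(i) By (6), $\mu$ is nonincreasing. Let $\bar D\le\infty$ be the upper end of the support. For $u<\bar D$, the function $u+\mu(u)=E[D\mid D>u]$ is nondecreasing and at most $\bar D$. For $u\ge\bar D$, we have $u+\mu(u)=u$. Thus $u+\mu(u)$ is nondecreasing on $\mathbb R$.

(ii) We have $yG(u+y)\le\int_0^yG(u+s)\,ds\le\mu(u)G(u)$.

(iii) Concavity of $\ln G$ gives $G(u+y)\le G(u)\sigma^{-y/d}$ for $y\ge0$. If $\sigma>1$, integration yields $\mu(u)\le d/\ln\sigma$, which is the first claim. If $\sigma=1$, that claim is trivial. Taking $y=d$ gives

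$$\sigma\big(G(u)-G(u+d)\big)\ge(\sigma-1)G(u)=G(u-d)-G(u).\qquad∎$$

**Proof of Lemma 4.2.** Each $g_k$ is continuous, by Proposition 2.2 and Lemma 4.1(i). Choose $M>\mu(0)/r$. By Brouwer's theorem, the continuous self-map of $[0,M]^K$ with coordinates

$$\min\big\{M,\ \max\{0,\ x_k+g_k(x)\}\big\}$$

has a fixed point $x$.

If $x_k=M$, then $u_k\ge0$ gives $g_k(x)\le\mu(0)-rM<0$, which is impossible at a fixed point. If $0<x_k<M$, then $g_k(x)=0$. If $x_k=0$, then $g_k(x)\le0$. ∎

For the remaining proofs, we record three consequences of $r$-cautiousness. First, every firm satisfies $rx_k\le\mu(u_k)$. Summing over the firms with technology $i\ge2$ gives

$$S_i-S_{i-1}\le\frac{n_i}{r}\,\mu\big(u(a_i)\big). \tag{7}$$

Second, fix a firm $k$ and write $d=x_k$, $R(y)=R_k(x;y)$ and $m=R(0)-\kappa_k$. Then $\Pi_k(x)=dm$. If $d>0$, we have $R(rd)\ge\kappa_k$, and hence

$$m\ \ge\ R(0)-R(rd)\ \ge\ R(0)-R(d)\ \ge\ 0. \tag{8}$$

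Third, for $d>0$ and $C\ge0$, the monotonicity of $R$ shows that

$$R(-d)-R(0)\le Cm\quad\Longrightarrow\quad\Pi_k(x_k',x_{-k})\le(1+C)\,\Pi_k(x)\ \text{ for }0\le x_k'\le d. \tag{9}$$

**Proof of Lemma 4.3.** Suppose that $d=0$. Since $g_k(x)\le0$, either $R(0)\le\kappa_k$ or $\mu(u_k)=0$. In the second case $G(u_k)=0$, so $R(0)=0$. In both cases, entry earns at most zero.

Now let $d>0$. By (8), the firm makes no loss. We claim that

$$y\big(R(y)-\kappa_k\big)\le rdm\qquad\text{for all }y\ge0. \tag{10}$$

Since $g_k(x)=0$, one of the following two cases occurs.

- *Case $R(rd)=\kappa_k$.* For $y\ge rd$, the left side of (10) is nonpositive. For $y<rd$, it is at most $ym\le rdm$.

- *Case $\mu(u_k)=rd$.* Put $\phi=G(u_k+y)/G(u_k)\le1$. Since $u(t)\ge u_k$ for $t\ge c_k$, (1) and (6) give $R(y)\le\phi R(0)$. Hence $R(y)-\kappa_k\le\phi m$. Lemma 4.1(ii) gives $y\phi\le\mu(u_k)=rd$, and (10) follows.

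Adding $d(R(y)-\kappa_k)\le dm$ to (10) gives $(d+y)(R(y)-\kappa_k)\le(1+r)dm$. ∎

**Proof of Theorem 4.4.** Fix a firm with $d=x_k>0$. Since $3e<9\le r$, Lemma 4.3 and (9) reduce the theorem to the inequality

$$R(-d)-R(0)=\int_{c_k}^V\big[G(u(t)-d)-G(u(t))\big]\,dt\ \le\ 3e\,m. \tag{11}$$

Split $[c_k,V)$ into $A=\{t:\mu(u(t))\ge d\}$ and its complement $B$.

*Step 1: the contribution of $A$.* On $A$, Lemma 4.1(iii) bounds the integrand by $e\,[G(u(t))-G(u(t)+d)]$. By (8), $A$ contributes at most $e\,(R(0)-R(d))\le em$. If $B$ is empty, this proves (11).

Assume from now on that $B$ is not empty. Recall that $\mu(u_k)\ge rd$. By Lemma 4.1(i), there is a largest $u^*$ with $\mu(u^*)=d$, and

$$B=\{t\in[c_k,V):u(t)>u^*\},\qquad u^*-u_k\ge(r-1)d.$$

Put $J=[u^*-(r-2)d,\ u^*]$ and $U=\{u(t):c_k\le t<V\}$. We write $|\cdot|$ for Lebesgue measure.

*Step 2: $|U\cap J|\ge d$.* The function $u$ is affine between its jumps, and its jump at $a_i$ has length $S_i-S_{i-1}$. On $[c_k,V)$, it starts to the left of $J$ and later takes values to the right of $J$. We can therefore divide $J$ into finitely many consecutive intervals whose interiors lie either in $U$ or in the gap left by one jump. Each jump accounts for at most one interval.

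Let $w(v)=d+u^*-v$ for $v\in J$. By Lemma 4.1(i), $\mu\le w$ on $J$. If $[v,v']$ is the interval belonging to the jump at $a_i$, then $v'\le u(a_i)$. By (7),

$$v'-v\le\frac{n_i}{r}\mu(v')\le\frac{n_i}{r}w(v'),\qquad\text{and so}\qquad w(v)\le\Big(1+\frac{n_i}{r}\Big)w(v').$$

Now traverse $J$ from right to left, so that $w$ rises from $d$ to $(r-1)d$. An interval in $U$ adds its length to $w$. The interval belonging to the jump at $a_i$ multiplies $w$ by at most $1+n_i/r$. Therefore

$$(r-1)d\le\Lambda(r)\,\big(d+|U\cap J|\big).$$

Since $r-1\ge2\Lambda(r)$, we obtain $|U\cap J|\ge d$. In particular $\eta>0$, because $U$ is finite when $\eta=0$.

*Step 3: the contribution of $B$.* Lemma 4.1(ii) gives $G(u^*+2d)\le G(u^*)/2$. Every $v\in J$ satisfies $v\le u^*$ and $v+rd\ge u^*+2d$. Hence $G(v)-G(v+rd)\ge G(u^*)/2$ on $J$.

Substitute $v=u(t)$ on each affine piece of $u$. By (8) and Step 2,

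$$m\ \ge\ \frac1\eta\int_U\big[G(v)-G(v+rd)\big]\,dv\ \ge\ \frac{d\,G(u^*)}{2\eta}.$$

By the same substitution, the contribution of $B$ to (11) is at most

$$\frac1\eta\int_{u^*}^\infty\big[G(v-d)-G(v)\big]\,dv=\frac1\eta\int_{u^*-d}^{u^*}G(v)\,dv\ \le\ \frac{e\,d\,G(u^*)}{\eta}\ \le\ 2em.$$

Here we used $G(u^*-d)\le eG(u^*)$, from Lemma 4.1(iii). Together with Step 1, this proves (11). Existence follows from Lemma 4.2. ∎

**Proof of Theorem 4.5.** Consider a market with at most $T$ technologies, where $T\ge2$. The inequality of arithmetic and geometric means gives

$$\Lambda(r)\le\Big(1+\frac{K}{r(T-1)}\Big)^{T-1}.$$

Consequently,

$$\Lambda(r)\le e^{s}H^{T-1}\qquad\text{whenever }K/r=sH,\ s>0,\ H\ge1. \tag{12}$$

(i) Take $r=(1+\varepsilon/2)K/\ln K$. By (12) with $H=1$,

$$\Lambda(r)\le e^{K/r}=K^{1/(1+\varepsilon/2)}=o(r).$$

For large $K$, Theorem 4.4 applies and gives the upper bound.

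For the lower bound, take $\rho=K/(234\ln K)$. The right side of (3) equals $(162/\ln2+o(1))\,\rho\ln\rho$. Since $162/\ln2<234$ and $\rho\ln\rho\le K/234$, condition (3) holds for large $K$. Theorem 3.2 applies.

(ii) Write $L=K^{1-1/T}$ and take $r=9L$. By (12) with $H=K^{1/T}$, we have $\Lambda(r)\le e^{1/9}L$. Hence $1+2\Lambda(r)\le r$, and Theorem 4.4 gives the factor $1+9L\le10L$.

For the lower bound, let $\rho=L/(48T(2+\ln K))$. There is nothing to prove if $\rho<1$. Otherwise $K\ge96T$, and we set

$$p=\ln K\ge1,\qquad q=6(p+2)\rho=\frac{L}{8T},\qquad n=\Big\lfloor\frac{K-1}{T-1}\Big\rfloor\ge\frac K{2T},\qquad b=\frac12\Big(\frac nq\Big)^p.$$

The first condition in (2) is immediate. Next, $b^{1/p}\ge n/(2q)\ge2K^{1/T}$, so $b>1$ and $b^{(T-1)/p}\ge L$. Since $2q\le K$, we also have $(2q)^{2/p}\le e^2$. Thus

$$(2q)^{(p+2)/p}\le\frac{e^2L}{4T}\le L\le b^{(T-1)/p}.$$

This gives the second condition in (2) for both values of $\eta$. Because $1+n(T-1)\le K$, Theorem 3.1 applies to a ladder market with exactly $K$ firms. ∎

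**Proof of Proposition 4.6.** (i) Let $L=K^{(T-1)/(T+1)}$ and $r=3L$. By (12) with $H=K^{2/(T+1)}$,

$$\Lambda(r)\le e^{1/3}L^2\le r(r-1).$$

Take an $r$-cautious profile and a firm with $d=x_k>0$. Since $\eta=0$, we have $u(a_i)=S_i$. Lemma 4.1(i) and (7) give $\mu(S_{i-1})\le(1+n_i/r)\mu(S_i)$. Hence every value $v=u(t)$ with $c_k\le t<V$ satisfies

$$rd\le\mu(u_k)\le\Lambda(r)\,\mu(v).$$

In particular, $v$ lies below the upper end $\bar D$ of the support.

For uniform demand, $G$ is concave on $(-\infty,\bar D]$ and vanishes at $\bar D$. Since $\mu(v)\le\bar D-v$, it follows that

$$\frac{G(v-d)}{G(v)}\ \le\ 1+\frac{d}{\bar D-v}\ \le\ 1+\frac{d}{\mu(v)}\ \le\ 1+\frac{\Lambda(r)}{r}\ \le\ r.$$

Lemma 4.1(iii) and (8) now give $R(-d)-R(0)\le rm$. By (9) and Lemma 4.3, the profile is a $(1+r)$-equilibrium, and $1+r\le4L$.

(ii) Take $p=1$, $\eta=0$, $n=\lfloor(K-1)/(T-1)\rfloor$ and $b=n^{2/(T+1)}$. Then $2q=36\rho=n^{(T-1)/(T+1)}$, and $b>1$ because $\rho\ge1$. We have $n/q=2b$ and $b^{T-1}=(2q)^2$. Thus (2) holds, and Theorem 3.1 applies. ∎

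**Proof of Proposition 4.7.** Take an $r$-cautious profile. If it is zero, Lemma 4.3 finishes the proof. Otherwise, let $l$ be a firm whose marginal cost is highest among those with positive capacity. It makes no loss, so $(V-c_l)G(S_T)\ge\kappa_l$. Hence $G(u(t))\ge G(S_T)\ge1/r$ for all $t$.

For every firm with $d=x_k>0$, the ratio $G(u(t)-d)/G(u(t))$ is therefore at most $r$. Lemma 4.1(iii) and (8) give $R(-d)-R(0)\le rm$. The claim follows from (9) and Lemma 4.3. ∎
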